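\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Direct Proof of the Bounds for Sets of Influence Selected by
Pivoted QR Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short self-contained proof of Davydov's bounds for the weights and
the growth function of the sparse numerical differentiation formula that a
pivoted QR factorization selects from a set of nodes with finite growth
function. Both bounds follow from a single test polynomial read off the
factorization, without duality theory or properties of minimum norm solutions.
\end{abstract}

\section{Introduction}\label{intro}

In a meshless finite difference method, each linear differential operator $D$
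occurring in a boundary value problem is replaced at a node $z$ by a formula
\begin{equation}\label{ndif}
Df(z)\approx\sum_{j=1}^m w_jf(y_j),\qquad z,\,y_1,\ldots,y_m\in\RR^d.
\end{equation}
The weights $w_j$ make up a row of the system matrix. One would therefore like
to use as few nodes of the \emph{set of influence} $Y=\{y_1,\ldots,y_m\}$ as
the required accuracy permits.

Davydov \cite{Davydov19} proposed to select these nodes by a QR factorization
with column pivoting of a weighted polynomial collocation matrix; a numerical
comparison with other selection methods can be found in \cite{DOT22}. The main
result of \cite{Davydov19} assumes that the growth function of $Y$, an
indicator of the attainable consistency error, is finite. It bounds the growth
function of the selected subset in terms of that of $Y$, and the sparse weights
in terms of the least squares weights.

The only proof known to us is the original one. It passes to a system of full
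row rank by parametrizing the null space of a block of the triangular factor,
and quotes the comparison between basic and minimum norm solutions from
\cite[Section 5.5.6]{GoVanL96}, which goes back to \cite{GoPer76}. It then
applies, on both node sets, the estimates of the growth function by least
squares weights obtained from the duality theory of \cite{DavySchaback18}. An
additional argument covers the case $z\in Y$.

In this paper we replace all these steps by writing down one polynomial and
applying the Cauchy--Schwarz inequality. This proves the result of
\cite{Davydov19} with the same hypotheses and constants
(Theorem~\ref{main}). As a by-product, a variant of the polynomial gives a
constant for the growth function that is never larger and, under the standard
pivoting rule, is bounded in terms of $d$ and the polynomial order alone
(Theorem~\ref{signs}).

\section{Consistency error and growth function}\label{growth}

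Let $\Pi^d_q$, $q\ge1$, be the space of polynomials in $d$ variables of total
degree less than $q$, and put $h_j:=\|y_j-z\|_2^q$. We call a weight vector
$w\in\RR^m$ \emph{exact} if
\begin{equation}\label{exact}
Dp(z)=\sum_{j=1}^m w_jp(y_j)\quad\text{for all}\quad p\in\Pi^d_q,
\end{equation}
and measure it by the seminorms
$$
\|w\|_{1,q}:=\sum_{j=1}^m h_j|w_j|,\qquad
\|w\|_{2,q}:=\Big(\sum_{j=1}^m h_j^2w_j^2\Big)^{1/2}.
$$
The \emph{$\ell_2$-minimal} weight vector $w^{**}$ is the exact vector with the
smallest $\|w\|_{2,q}$. A polynomial $p\in\Pi^d_q$ is said to be
\emph{admissible} for $Y'\subset Y$ if $|p(y_j)|\le h_j$ whenever $y_j\in Y'$,
and the \emph{growth function} is
$$
\rho_{q,D}(z,Y'):=\sup\{Dp(z):\ p\text{ is admissible for }Y'\}\in[0,\infty].
$$

The interest of these quantities comes from two results of Davydov and Schaback
\cite[Proposition 3 and Theorem 9]{DavySchaback18}. If $q$ exceeds the order of
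$D$, then the error of \eqref{ndif} with exact weights is at most $\|w\|_{1,q}$
times a Lipschitz seminorm of the derivatives of $f$ of order $q-1$, taken over
a domain containing the segments $[z,y_j]$. Moreover, $\rho_{q,D}(z,Y)$ is the
infimum of $\|w\|_{1,q}$ over all exact $w$. Neither result is used below.

\section{Sparse subsets by pivoted QR factorization}\label{sparse}

We first recall the construction of \cite{Davydov19}, in a notation that covers
$z\notin Y$ and $z\in Y$ together. All computations are in exact arithmetic,
and empty blocks have norm zero.

Number the nodes so that $z\notin\{y_2,\ldots,y_m\}$, and set $k=1$ if
$z\ne y_1$ and $k=2$ if $z=y_1$. Thus $h_j>0$ precisely for $j\ge k$. Let
$p_1,\ldots,p_\nu$ be a basis of $\Pi^d_q$, where for $k=2$ we require
$p_1\equiv1$ and $p_2(z)=\cdots=p_\nu(z)=0$. Define
$$
\tilde A:=[p_i(y_j)/h_j]_{i,j=k}^{\nu,m},\qquad b:=[Dp_i(z)]_{i=k}^\nu .
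$$
Then $w$ is exact if and only if $v=[h_jw_j]_{j=k}^m$ solves $\tilde Av=b$ and,
for $k=2$, also $\sum_{j=1}^m w_j=Dp_1(z)$. The rank $r_q(Y)$ of the full
collocation matrix $[p_i(y_j)]_{i,j=1}^{\nu,m}$ is $r+k-1$, where
$r:=\rank\tilde A$. Note that any polynomial $p=\sum_{i=k}^\nu c_ip_i$
satisfies
\begin{equation}\label{coef}
Dp(z)=c^Tb,\qquad
\Big[\frac{p(y_k)}{h_k}\ \cdots\ \frac{p(y_m)}{h_m}\Big]=c^T\tilde A,\qquad
p(y_1)=0\ \text{ if }k=2.
\end{equation}

Assume that $\rho_{q,D}(z,Y)<\infty$. If $c^T\tilde A=0$, then all multiples of
$p$ in \eqref{coef} are admissible for $Y$, which forces $c^Tb=0$. Hence $b$
lies in the range of $\tilde A$.

Let $\tilde AP=QR$ be a pivoted QR factorization. This means that $P$ is a
permutation matrix, $Q$ is orthogonal, and $R$ is upper triangular, with its
first $r$ diagonal entries nonzero and all rows after the $r$-th equal to zero.
Let $s$ be the position of the last nonzero entry of $Q^Tb$, with $s=0$ if
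$b=0$. Since $Q^Tb$ is in the range of $R$, we have $s\le r$, and so
\begin{equation}\label{pqr}
Q^T\tilde AP=\begin{bmatrix}R_1&R_2\\0&T\end{bmatrix},\qquad
Q^Tb=\begin{bmatrix}\tilde b\\0\end{bmatrix},
\end{equation}
with $R_1\in\RR^{s\times s}$ nonsingular and $\tilde b\in\RR^s$. The sparse
weight vector $w^\circ$ is given by
\begin{equation}\label{wcirc}
[h_jw^\circ_j]_{j=k}^m:=P\begin{bmatrix}x\\0\end{bmatrix},\qquad
x:=R_1^{-1}\tilde b,
\end{equation}
supplemented for $k=2$ by $w_1^\circ:=Dp_1(z)-\sum_{j=2}^m w_j^\circ$. It is
exact by \eqref{pqr}. The selected set $Y^\circ:=\{y_j:w_j^\circ\ne0\}$ consists
of $n\le s+k-1\le r_q(Y)$ nodes. (If $k=2$ and $w_1^\circ=0$, one may still add
$z$ to $Y^\circ$, as this cannot increase the growth function.) We write
$$
M:=R_1^{-1}R_2,\qquad K:=(1+\|M\|_2^2)^{1/2}.
$$

The following statement is \cite[Theorem 1]{Davydov19}.

\begin{theorem}\label{main}
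Let $\rho_{q,D}(z,Y)<\infty$, and let $w^\circ$, $Y^\circ$ and
$n=|Y^\circ|\le r_q(Y)$ be obtained from any pivoted QR factorization as above.
Then
\begin{align}
\label{b1}
\|w^\circ\|_{2,q}&\le K\,\|w^{**}\|_{2,q},\\
\label{b2}
\rho_{q,D}(z,Y^\circ)&\le n^{1/2}K\,\rho_{q,D}(z,Y).
\end{align}
\end{theorem}

\begin{proof}
Since $w^\circ$ is exact and supported on $Y^\circ$, any $p$ admissible for
$Y^\circ$ satisfies $Dp(z)=\sum_jw_j^\circ p(y_j)\le\|w^\circ\|_{1,q}$. Hence,
by the Cauchy--Schwarz inequality,
\begin{equation}\label{upper}
\rho_{q,D}(z,Y^\circ)\le\|w^\circ\|_{1,q}\le n^{1/2}\|w^\circ\|_{2,q}.
\end{equation}
As $\|w^\circ\|_{2,q}=\|x\|_2$, both claims hold if $x=0$. Suppose that $x\ne0$.

For $\xi\in\RR^s$, let $p=\sum_{i=k}^\nu c_ip_i$ be the polynomial with
coefficients $c^T=[\,\xi^TR_1^{-1}\ \ 0\,]\,Q^T$. By \eqref{coef} and
\eqref{pqr},
\begin{equation}\label{test}
Dp(z)=\xi^Tx,\qquad
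\Big[\frac{p(y_k)}{h_k}\ \cdots\ \frac{p(y_m)}{h_m}\Big]
=[\,\xi^T\ \ \xi^TM\,]\,P^T,
\end{equation}
and the 2-norm of this row is at most $K\|\xi\|_2$. The choice
$\xi=x/(K\|x\|_2)$ therefore gives
$$
Dp(z)=\frac{\|w^\circ\|_{2,q}}{K},\qquad
\sum_{j=k}^m\Big(\frac{p(y_j)}{h_j}\Big)^2\le1,\qquad
p(y_1)=0\ \text{ if }k=2.
$$
Applying the exact formula $w^{**}$ to $p$, we get
$$
\frac{\|w^\circ\|_{2,q}}{K}=\sum_{j=k}^m h_jw_j^{**}\,\frac{p(y_j)}{h_j}
\le\|w^{**}\|_{2,q},
$$
which is \eqref{b1}. Each term of the above sum of squares is at most one, so
$p$ is also admissible for $Y$. Thus
$\|w^\circ\|_{2,q}/K=Dp(z)\le\rho_{q,D}(z,Y)$, and \eqref{upper} yields
\eqref{b2}.
\end{proof}

The ingredients of this argument have a history. The matrix $[\,I\ \ M\,]$
behind \eqref{test} is familiar from rank-revealing QR factorizations
\cite{GuEis96}, and \eqref{upper} is the elementary direction of the duality in
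\cite{DavySchaback18}. The polynomial $p$ is a \emph{dual certificate}, a device
used for $\ell_1$-minimization by Fuchs \cite{Fuchs04}; see also
\cite{Tropp05}, and \cite{FampaLee26} for certificates that bound the loss
caused by restricting the support of a generalized inverse. What we add is the
observation that one such polynomial proves both \eqref{b1} and \eqref{b2}.

The certificate of \cite{Fuchs04} is built from the signs of the solution.
Making this choice in \eqref{test} sharpens \eqref{b2}. For an a priori estimate
we use that the standard rule of column pivoting \cite{BusGol65}, which at each
step takes a remaining column of largest 2-norm, ensures
\begin{equation}\label{pivot}
|R_{ij}|\le|R_{ii}|\quad\text{for}\quad j>i.
\end{equation}

\begin{theorem}\label{signs}
Under the hypotheses of Theorem~\ref{main}, let $\sigma:=[\sign x_i]_{i=1}^s$,
where $\sign0=0$. Denote by $\gamma$ the largest absolute value of an entry of
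$[\,\sigma^T\ \ \sigma^TM\,]$, with $\gamma=0$ if $s=0$. Then
\begin{equation}\label{b3}
\rho_{q,D}(z,Y^\circ)\le\|w^\circ\|_{1,q}\le\gamma\,\rho_{q,D}(z,Y),\qquad
\gamma\le n^{1/2}K.
\end{equation}
If in addition \eqref{pivot} holds, then $\gamma\le2^s-1$, where
$s\le\dim\Pi^d_q$.
\end{theorem}

\begin{proof}
The first inequality is part of \eqref{upper}, and the others are trivial for
$s=0$. If $s\ge1$, then $x\ne0$ and $\gamma\ge1$. With $\xi=\sigma/\gamma$, the
polynomial in \eqref{test} is admissible for $Y$ and satisfies
$Dp(z)=\|x\|_1/\gamma=\|w^\circ\|_{1,q}/\gamma$. Furthermore,
$\gamma\le K\|\sigma\|_2\le Kn^{1/2}$. This proves \eqref{b3}.

The last claim follows from the classical estimate for the entries of $M$,
cf.~\cite{GuEis96}. A column $t$ of $M$ solves the triangular system with matrix
$R_1$ whose right hand side is a column of $R_2$. By \eqref{pivot},
$|t_i|\le1+\sum_{l>i}|t_l|$, whence $|t_i|\le2^{s-i}$ by downward induction on
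$i$. Therefore $|\sigma^Tt|\le\|t\|_1\le2^s-1$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BusGol65}
P.~Businger and G.~H. Golub.
\newblock Linear least squares solutions by {H}ouseholder transformations.
\newblock {\em Numerische Mathematik}, 7:269--276, 1965.

\bibitem{Davydov19}
O.~Davydov.
\newblock Selection of sparse sets of influence for meshless finite difference
  methods.
\newblock arXiv:1908.01567, 2019.

\bibitem{DOT22}
O.~Davydov, D.~T. Oanh, and N.~M. Tuong.
\newblock Improved stencil selection for meshless finite difference methods in
  3{D}.
\newblock arXiv:2202.06426, 2022.

\bibitem{DavySchaback18}
O.~Davydov and R.~Schaback.
\newblock Minimal numerical differentiation formulas.
\newblock {\em Numerische Mathematik}, 140(3):555--592, 2018.

\bibitem{FampaLee26}
M.~Fampa and J.~Lee.
\newblock Row-sparse ah-symmetric reflexive generalized inverses with a few
  extra rows: local search with approximation guarantees.
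\newblock arXiv:2611.09719, 2026.

\bibitem{Fuchs04}
J.-J. Fuchs.
\newblock On sparse representations in arbitrary redundant bases.
\newblock {\em IEEE Transactions on Information Theory}, 50(6):1341--1344, 2004.

\bibitem{GoPer76}
G.~H. Golub and V.~Pereyra.
\newblock Differentiation of pseudoinverses, separable nonlinear least squares
  problems and other tales.
\newblock In M.~Z. Nashed, editor, {\em Generalized Inverses and Applications},
  pages 303--324. Academic Press, 1976.

\bibitem{GoVanL96}
G.~H. Golub and C.~F. Van~Loan.
\newblock {\em Matrix Computations}.
\newblock The Johns Hopkins University Press, third edition, 1996.

\bibitem{GuEis96}
M.~Gu and S.~C. Eisenstat.
\newblock Efficient algorithms for computing a strong rank-revealing {QR}
  factorization.
\newblock {\em SIAM Journal on Scientific Computing}, 17(4):848--869, 1996.

\bibitem{Tropp05}
J.~A. Tropp.
\newblock Recovery of short, complex linear combinations via $\ell_1$
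  minimization.
\newblock {\em IEEE Transactions on Information Theory}, 51(4):1568--1570, 2005.

\end{thebibliography}

\end{document}
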